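# A Short Proof of Myung's Theorem on Ring Loading with Integer Demand Splitting

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** *Myung gave a two-phase algorithm that minimizes the maximum link load of an undirected ring when each integer demand may be split into two integer parts. We give a short, self-contained proof that its output is optimal. The proof rests on one identity for the loads of two links and on a count of sign changes around the ring. The same identity shows that the second phase can be avoided: if the first phase is run twice, with suitable complementary 0–1 offsets on the links, one of the two outputs is optimal.*

## 1. Introduction

An instance of the ring loading problem consists of an undirected cycle on the nodes $1,\dots,n$ and a nonempty set $K=\{1,\dots,|K|\}$ of demands. We number the links by $L=\{1,\dots,n\}$, where link $l<n$ joins $l$ to $l+1$ and link $n$ joins $n$ to $1$. Demand $k$ asks for $r_k$ units of flow between nodes $o(k)<d(k)$, with $r_k$ a nonnegative integer. Each unit takes either the clockwise route $L_k^+=\{o(k),\dots,d(k)-1\}$ or the counter-clockwise route $L_k^-=L\setminus L_k^+$. The load of a link is the number of units using it, and the largest load is to be minimized.

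The problem comes from the design of SONET rings. Myung, Kim and Tcha [6] solved its fractional relaxation by greedy rerouting. Lee and Chang [3] gave an integer greedy procedure that comes within one unit of the optimum. Myung [4] added a second phase, which corrects the greedy solution by a vertex of a polyhedron. His main theorem [4, Theorem 5] says that the result is optimal. Other exact methods are known. Vachani et al. [9] and, for unit demands, Schrijver, Seymour and Winkler [8] work with cut and parity conditions, in the tradition of Okamura and Seymour [7] and Frank [1]. Myung [5] later gave a simplified correctness proof for a method that rounds a fractional optimum, and Wang [10] improved the running time. (Our account of these other methods is partly from memory.)

In this paper we prove the theorem of [4] in full, for every choice of the vertex. The two distinguished links, the relation between their loads, and the parity argument of Claim 1 are Myung's ideas, and are proved here from the definitions. The simplifications are the following.

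- We read the first phase as a sequence of unit moves. Its stopping rule then replaces the classification of demands, the five-part lemma and the three-case argument of [4].
- We prove integrality of the vertices by counting sign changes, in place of Gaussian elimination. Comparing the number of tight constraints with the number of fractional variables is a standard device; see [2].

We also obtain an exact $O(n|K|)$ algorithm whose whole proof is Lemma 1 and a short parity argument. It needs no polyhedron, no multicommodity flow theorem and no rounding of a fractional optimum. The offsets it uses are a form of the familiar idea of making an instance Eulerian [1, 7, 8]. We do not know of an earlier statement of this algorithm.

## 2. The algorithms

Let $x_k$ be the amount of demand $k$ sent clockwise, and let $X=\{\mathbf x\in\mathbb Z^K : 0\le x_k\le r_k \text{ for all } k\}$. Put
$$g(\mathbf x,l)=\sum_{k:\,l\in L_k^+}x_k+\sum_{k:\,l\in L_k^-}(r_k-x_k),\qquad F(\mathbf x)=\max_{l\in L}g(\mathbf x,l).$$
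The problem is
$$(P)\qquad \min_{\mathbf x\in X}F(\mathbf x).$$
Set $a_{lk}=1$ if $l\in L_k^+$ and $a_{lk}=-1$ otherwise. Then
$$g(\mathbf x+\mathbf y,l)-g(\mathbf x,l)=\sum_{k\in K}a_{lk}y_k. \tag{1}$$
For integral $\mathbf y$, the parity of (1) is that of $\sum_k y_k$, so it is the same for all links.

Call a link *critical* for $\mathbf x$ if its load is at least $F(\mathbf x)-1$, and write $L(\mathbf x)$ for the nonempty set of critical links. Number the demands so that $o(1)\le\dots\le o(|K|)$. A rule for ties is prescribed in [4], but we shall not need it.

**Algorithm Phase 1**

1. Set $\mathbf x^0=(r_1,\dots,r_{|K|})$.
2. For $k=1,\dots,|K|$, compute
$$\delta=\max\Big\{0,\ \max_{l\in L_k^+}g(\mathbf x^{k-1},l)-\max_{l\in L_k^-}g(\mathbf x^{k-1},l)\Big\},$$
and obtain $\mathbf x^k$ from $\mathbf x^{k-1}$ by subtracting $\min\{\lfloor\delta/2\rfloor,r_k\}$ from coordinate $k$.
3. Return $\bar{\mathbf x}=\mathbf x^{|K|}$.

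Let $M=F(\bar{\mathbf x})$ and $l_1=\min L(\bar{\mathbf x})$. Let $\hat k$ be the largest $k$ with $l_1\in L_k^+$, or $0$ if there is none, and let $l_2=\max L(\mathbf x^{\hat k})$. Let $N$ be the set of demands having a route that contains both $l_1$ and $l_2$. The bounded polyhedron $Y$ consists of all $\mathbf y\in\mathbb R^K$ with
$$y_k=0\qquad (k\in N), \tag{2}$$
$$0\le \bar x_k+y_k\le r_k\qquad (k\in K), \tag{3}$$
$$\sum_{k\in K}a_{lk}y_k\le 2\left\lfloor\frac{M-1-g(\bar{\mathbf x},l)}{2}\right\rfloor\qquad (l\in L). \tag{4}$$

**Algorithm Phase 2**

1. If $\max\{g(\bar{\mathbf x},l_1),g(\bar{\mathbf x},l_2)\}=M$ or $Y=\emptyset$, return $\bar{\mathbf x}$.
2. Otherwise choose any vertex $\mathbf y$ of $Y$ and return $\bar{\mathbf x}+\mathbf y$.

This is the algorithm of [4]: our (2), (3) and (4) are its constraints (1)–(2), (3)–(5) and (6). In our copy of [4], some superscripts $+$ appear as $-$ in the definitions of $g$, $\hat k$ and $Y$. We use the signs that its proofs use.

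For the second algorithm, let $e\in\{0,1\}^L$. By *Phase 1 with offsets* $e$ we mean Phase 1 with $g(\mathbf x,l)+e_l$ in place of $g(\mathbf x,l)$.

**Algorithm Two Runs**

1. For each link put $p_l=g(\mathbf x^0,l)\bmod 2$.
2. Run Phase 1 with offsets $p$ and, separately, with offsets $\mathbf 1-p$.
3. Of the two outputs, return one with the smaller value of $F$.

For example, take $n=4$ and unit demands between the pairs $(1,3)$, $(1,2)$, $(2,4)$, $(2,3)$, $(3,4)$. The initial loads are $(2,3,2,0)$, and Phase 1 changes nothing. With offsets $p=(0,1,0,0)$ it reroutes $(1,3)$ and $(2,4)$, which gives the optimal loads $(2,1,2,2)$.

## 3. Proof of optimality

Step $k$ of Phase 1 has the same effect as the loop

> while $x_k>0$ and $L(\mathbf x)\subseteq L_k^+$, decrease $x_k$ by one.

Indeed, $L(\mathbf x)\subseteq L_k^+$ says that the largest load on $L_k^+$ exceeds the largest load on $L_k^-$ by at least two, and each move reduces this difference by two.

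A move lowers both $F$ and the load of every critical link by one. Hence *a critical link stays critical*. In particular, $l_1$ and $l_2$ are both critical for $\bar{\mathbf x}$, and no $L(\mathbf x^k)$ contains a link smaller than $l_1$.

**Lemma 1** *Every $\mathbf x\in X$ satisfies*
$$g(\mathbf x,l_1)+g(\mathbf x,l_2)=g(\bar{\mathbf x},l_1)+g(\bar{\mathbf x},l_2)+2\sum_{k\in N}|x_k-\bar x_k|.$$

**Proof:**
We first check that $\bar{\mathbf x}$ sends nothing along a route containing both $l_1$ and $l_2$.

If $l_1,l_2\in L_k^+$, then $k\le\hat k$, so $L(\mathbf x^k)\subseteq\{l_1,\dots,l_2\}\subseteq L_k^+$. Loop $k$ therefore stopped because $x_k=0$.

If $l_1,l_2\in L_k^-$, suppose that loop $k$ made a move. Then $L(\mathbf x^{k-1})\subseteq L_k^+$. So $l_2$ is critical for $\mathbf x^{\hat k}$ but not for $\mathbf x^{k-1}$, which forces $k\le\hat k$. Thus
$$o(k)\le o(\hat k)\le l_1\le\min L(\mathbf x^{k-1})<d(k),$$
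contrary to $l_1\in L_k^-$.

Now consider the sum of the loads of $l_1$ and $l_2$. A demand $k\notin N$ contributes $r_k$ under every routing. A demand $k\in N$ contributes twice its flow on the route containing both links. That flow is zero under $\bar{\mathbf x}$, so it is $|x_k-\bar x_k|$ under $\mathbf x$. □

**Theorem 2 (Myung [4])** *Phase 1 followed by Phase 2 returns an optimal solution of $(P)$, whichever vertex of $Y$ is chosen.*

**Proof:**
We establish two claims.

**Claim 1** *If $\mathbf x\in X$ and $F(\mathbf x)<M$, then $F(\mathbf x)=g(\bar{\mathbf x},l_1)=g(\bar{\mathbf x},l_2)=M-1$ and $\mathbf x-\bar{\mathbf x}\in Y$.*

**Proof:**
In Lemma 1, the two loads on the left are at most $M-1$ and the two on the right are at least $M-1$. So all four equal $M-1$, as does $F(\mathbf x)$, and $\mathbf y=\mathbf x-\bar{\mathbf x}$ satisfies (2). It satisfies (3) because $\mathbf x\in X$. By (1), the integer $\sum_k a_{lk}y_k$ is at most $M-1-g(\bar{\mathbf x},l)$. It is zero for $l=l_1$, hence even for all $l$. This gives (4). □

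**Claim 2** *If $g(\bar{\mathbf x},l_1)=g(\bar{\mathbf x},l_2)=M-1$, then all vertices of $Y$ are integral.*

**Proof:**
Let $\mathbf y$ be a vertex, let $S=\{k:y_k\notin\mathbb Z\}$, and suppose that $m=|S|>0$. Call a link *tight* if (4) holds with equality, and put $\mathbf a_l=(a_{lk})_{k\in S}$. The set $S$ is disjoint from $N$, and (3) is strict on $S$. Hence the vectors $\mathbf a_l$ of the tight links span $\mathbb R^S$: otherwise a small nonzero $\mathbf w$, supported on $S$ and orthogonal to them, would give $\mathbf y\pm\mathbf w\in Y$.

List these vectors cyclically, in the order of their links around the ring. Each coordinate changes sign at most twice in one circuit, so there are at most $2m$ sign changes in all. No two of the vectors differ in exactly one coordinate $k$, since subtracting their equations (4) would show that $2y_k$ is an even integer. Each change of vector thus takes at least two sign changes, and the list contains at most $m$ distinct vectors.

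For $l_1$ and $l_2$, the right sides of (4) are zero and, by (2), the left sides are opposite. So both links are tight, and the list contains the pair $\mathbf a_{l_1}=-\mathbf a_{l_2}\ne\mathbf 0$. Its span therefore has dimension at most $m-1$, a contradiction. □

If Phase 2 stops in step 1, then Claim 1 rules out any $\mathbf x\in X$ with $F(\mathbf x)<M$, so $\bar{\mathbf x}$ is optimal. Otherwise the critical links $l_1,l_2$ both have load $M-1$, and the chosen vertex $\mathbf y$ is integral by Claim 2. Then $\bar{\mathbf x}+\mathbf y\in X$ by (3), and $F(\bar{\mathbf x}+\mathbf y)\le M-1$ by (1) and (4). By Claim 1, no smaller value is possible. □

**Remark.** Claim 2 has to use the cyclic order of the links. The elimination argument in [4], as written, appeals only to the entries being $\pm1$ and the right sides having equal parity. These facts alone do not give integrality: a $4\times4$ Hadamard matrix whose first row is all ones maps $(\frac12,\frac12,\frac12,\frac12)$ to $(2,0,0,0)$.

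The last result needs neither claim.

**Theorem 3** *Algorithm Two Runs returns an optimal solution of $(P)$ in $O(n|K|)$ arithmetic operations.*

**Proof:**
For $e\in\{p,\mathbf 1-p\}$, put $F_e(\mathbf x)=\max_l\,(g(\mathbf x,l)+e_l)$, and let $\bar{\mathbf x}^e$ be the output of the run with offsets $e$. Define critical links, $l_1$ and $l_2$ from the offset loads. The loop description and Lemma 1 then hold with the same proofs, since the offsets do not depend on the routing.

The offset loads of $\mathbf x^0$ all have the same parity. By (1), the same is true for each $\mathbf x\in X$. Hence every critical link of $\bar{\mathbf x}^e$ has offset load exactly $F_e(\bar{\mathbf x}^e)$, and Lemma 1 gives $2F_e(\mathbf x)\ge 2F_e(\bar{\mathbf x}^e)$ for all $\mathbf x\in X$.

Now let $\mathbf x$ be optimal for $(P)$. Take a link of load $F(\mathbf x)$, and choose the $e$ that vanishes on it. All offset loads of $\mathbf x$ are at most $F(\mathbf x)+1$ and have the parity of $F(\mathbf x)$, so $F_e(\mathbf x)=F(\mathbf x)$. Therefore
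$$F(\bar{\mathbf x}^e)\le F_e(\bar{\mathbf x}^e)\le F_e(\mathbf x)=F(\mathbf x).$$
Sorting the demands by origin and computing the initial loads take $O(n|K|)$ operations. Each of the $2|K|$ rerouting steps, performed as in Section 2, takes $O(n)$. □
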